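\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Minit}{\mathrm{MLP}_{\mathrm{init}}}
\newcommand{\Mupd}{\mathrm{MLP}_{\mathrm{update}}}
\DeclareRobustCommand{\nnlinkage}{\textup{\textsc{NN-linkage}}}

\title{A Short Proof of Universality for\\ Neural Agglomerative Tree Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\nnlinkage{} is a neural model for hierarchical clustering in which a learned update of vector embeddings takes the place of the Lance--Williams recurrence. Nerem, Singh, Ward, and Wang proved that, at a fixed input size, it approximates every continuous linkage score of two subtrees, and that a transformer encoder extends this to scores depending on the whole input. Their proof builds an injective tree encoding and simulates it merge by merge. We prove both parts of the theorem without constructing an encoding. A short induction shows that two candidate merges that no model can tell apart have the same subtrees. Compactness then assembles the score from functions that are each correct at just two candidates. No error has to be followed through the recurrence, and the only result we quote is the classical density theorem for multilayer perceptrons.
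\end{abstract}

\section{Introduction}

A linkage algorithm for hierarchical clustering (HC) builds a tree by repeatedly joining the two clusters with the best score. The common linkage rules are efficient because they obey a Lance--Williams (LW) recurrence~\citep{LW1967}: once $A$ and $B$ are joined, the score of $A\cup B$ against a third cluster $C$ follows from the three old scores among $A$, $B$, and $C$. The \nnlinkage{} model of \citet{Nerem2026} keeps this pattern, but stores a vector for each pair of clusters and updates it with a multilayer perceptron (MLP). Their main theorem says that, at a fixed input size, this narrow update suffices to approximate any continuous score of the two subtrees. Our aim is to give a simpler reason why.

The original proof, the only one we know of, is a simulation. It encodes unordered pairs by quadratic DeepSets features~\citep{Zaheer2017} and iterates them, with a height coordinate and zero padding, to get an injective encoding of trees. It then derives an update map that maintains this encoding, replaces that map by an MLP, and controls the resulting errors over all merges. The score is recovered through a continuous inverse of the encoding. For scores that depend on the whole input, the proof also imports a theorem on multisymmetric power sums and a universality theorem for transformers~\citep{Alberti2023}.

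\paragraph{Our Contribution.}
We prove the same theorem by considering all models at once and only two candidate merges at a time. If no model distinguishes two candidates, then no model distinguishes the earlier candidates from which their embeddings were computed. By induction, the two candidates have the same subtrees. Any target score can therefore be matched at any two candidates, and a finite maximum of minima of these matches approximates it everywhere.

This argument needs no pair encoding, tree encoding, explicit update map, or inverse. The final approximation is written to a coordinate that the recurrence never reads, so errors cannot accumulate. The two imported theorems also disappear, since the transformer is only asked to compute an average.

\paragraph{Related Work.}
The passage from two-point interpolation to uniform approximation is the lattice argument of \citet{Stone1948}, which we reproduce in full. Deducing universality from separation is standard for graph networks~\citep{Chen2019,Azizian2021}. It is also standard in reservoir computing, where systems are run in parallel and followed by a readout~\citep{Maass2002,Grigoryeva2018}, as they are here. Adding a unit that leaves the existing ones undisturbed is the idea behind cascade correlation~\citep{Fahlman1990}, whose recursive versions approximate functions on trees in probability~\citep{Hammer2005}.

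Closer to our setting, \citet{Pevny2019} prove uniform universality on tree-structured data from the Stone--Weierstrass theorem, separating multisets by averages of MLP features as we do in our base case. Their networks have separate layers for each level of the tree and receive the children of a node directly. \nnlinkage{} has one shared update that sees only pair embeddings, so the separation step (Lem.~\ref{lem:separation}) is what we have to supply. The last line of that step is a combinatorial form of an observation of \citet{Nerem2026}, that the three pairs among $A,B,C$ determine the subtree of $C$. Averaging by uniform attention is taken from \citet{Alberti2023}.

\section{Model}

\paragraph{Preliminaries.}
Fix $N\ge2$ and a compact set $\cK\subseteq\R^p$. An input is a tuple $X=(x_1,\ldots,x_N)\in\cK^N$. Points may repeat, so we regard clusters as sets of indices. Starting from singletons, each merge replaces two clusters by their union. Every cluster carries a tree, given by $\tau_{\{i\}}=x_i$ and $\tau_{A\cup B}=\{\tau_A,\tau_B\}$. Braces around points or trees denote multisets. Thus two trees are equal exactly when some isomorphism between them preserves the points at the leaves.

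A \emph{candidate} $\omega=(X,\mathcal H,\{A,B\})$ consists of an input, a history $\mathcal H$ of merges, and two distinct clusters of the resulting partition. Its tree is $T(\omega)=\{\tau_A,\tau_B\}$. The space $\Omega$ of all candidates is a finite disjoint union of copies of $\cK^N$, so it is compact. We treat two settings together.
\begin{itemize}
\item In the \emph{local} setting, $\omega\cong\omega'$ means that $T(\omega)=T(\omega')$.
\item In the \emph{global} setting, $\omega\cong\omega'$ means that $T(\omega)=T(\omega')$ and $X'$ is a permutation of $X$.
\end{itemize}
A score $s:\Omega\to\R$ is \emph{invariant} if $\omega\cong\omega'$ implies $s(\omega)=s(\omega')$. In the local setting, these are the scores $s(\tau_A,\tau_B)$ unchanged by tree isomorphisms and by swapping $A$ and $B$. In the global setting, they are the scores $s^X(\tau_A,\tau_B)$ that may also depend equivariantly on $X$. Indeed, if $\omega\cong\omega'$, the points outside the two trees form equal multisets, so the tree isomorphism extends to a permutation carrying $X$ to $X'$.

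Our MLPs have one hidden layer of arbitrary width, an affine output, and a fixed continuous nonpolynomial activation such as ReLU. We use the following \emph{density theorem}~\citep{Leshno1993}: for every continuous $\rho:\R^m\to\R$, compact $L\subseteq\R^m$, and $\varepsilon>0$, some MLP is within $\varepsilon$ of $\rho$ on $L$. Deeper MLPs work equally well, because we need only density and the ability to place networks side by side.

\paragraph{\nnlinkage{}.}
A model $\theta$ consists of an encoder producing leaf embeddings $h_1,\ldots,h_N$ and two networks, $\Minit$ and $\Mupd$. It assigns each candidate a merge embedding $\psi_\theta(\omega)\in\R^d$, and a vector $w\in\R^d$ turns this into the score $w^\top\psi_\theta(\omega)$. We write $u_\theta(\omega)$ for the MLP input from which $\psi_\theta(\omega)$ is computed.

Call $\omega$ \emph{initial} if its clusters are singletons $\{i\}$ and $\{j\}$. In this case
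\begin{equation}
\label{eq:init}
u_\theta(\omega)=\bigl[h_i+h_j,\ |h_i-h_j|\bigr],
\qquad
\psi_\theta(\omega)=\Minit(u_\theta(\omega)),
\end{equation}
with absolute values taken coordinatewise. Otherwise, write the pair as $\{A\cup B,C\}$, where $A\cup B$ is the more recently formed cluster and arose by merging $A$ and $B$. Cutting the history just before that merge gives three \emph{predecessors} $\omega_1,\omega_2,\omega_3$, with the same input $X$ and with pairs $\{A,C\}$, $\{B,C\}$, $\{A,B\}$, respectively. Their trees have fewer leaves than $T(\omega)$. In this case
\begin{equation}
\label{eq:update}
\begin{aligned}
u_\theta(\omega)&=\bigl[\psi_\theta(\omega_1)+\psi_\theta(\omega_2),\
|\psi_\theta(\omega_1)-\psi_\theta(\omega_2)|,\ \psi_\theta(\omega_3)\bigr],\\
\psi_\theta(\omega)&=\Mupd(u_\theta(\omega)).
\end{aligned}
\end{equation}
For a fixed history and pair, $u_\theta$ and $\psi_\theta$ are compositions of continuous functions of $X$.

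We only need models whose encoder has the form
\begin{equation}
\label{eq:encoder}
h_i=g(x_i)+\frac1N\sum_{k=1}^N\bar g(x_k),
\end{equation}
where $g$ and $\bar g$ are MLPs. In the local setting we require $\bar g=0$, which gives the pointwise MLP encoder. In the global setting, Eq.~\eqref{eq:encoder} is computed exactly by a two-block transformer with linear input and output maps.\footnote{A block is a residual attention layer followed by a residual pointwise MLP~\citep{Yun2020}. There is no layer normalization, as in the transformer theorem on which the original proof relies.} To see this, embed $x_i$ as $(x_i,0,0)$. The first block, with its attention output set to zero, produces $(x_i,g(x_i),\bar g(x_i))$. The second block has a zero MLP and zero queries and keys, so it attends uniformly and can add the mean of the third slot to the second. The output map returns the second slot.

\paragraph{Expressivity.}
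We can now state both parts of Thm.~4 of \citet{Nerem2026}. The proof appears in App.~\ref{app:proofs}.

\begin{theorem}[Fixed-size linkage universality]
\label{thm:main}
In either setting, let $s:\Omega\to\R$ be continuous and invariant, and let $\varepsilon>0$. There are an \nnlinkage{} model $\theta$ and a vector $w$ such that
\[
\bigl|w^\top\psi_\theta(\omega)-s(\omega)\bigr|<\varepsilon
\qquad\text{for all }\omega\in\Omega.
\]
The encoder is a pointwise MLP in the local setting and a transformer in the global setting.
\end{theorem}

The bound holds along every merge history, whether or not the model would choose it. The obstacle to proving it is that Eq.~\eqref{eq:update} scrambles $\psi_\theta(\omega_1)$ and $\psi_\theta(\omega_2)$. In each coordinate it reveals two numbers, but not which predecessor supplied which. When two candidates look alike, the matching of their predecessors could thus vary from one coordinate or model to the next. We get around this by noting that each of the two possible matchings is a linear condition. A vector space is never the union of two proper subspaces, so one matching works for all models at once, and induction applies.

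\section{Conclusion}

Universality of \nnlinkage{} follows from three properties of the architecture. Models can run side by side, an extra coordinate can be added without disturbing the others, and indistinguishability passes from two candidates to their predecessors.

Like the original theorem, Thm.~\ref{thm:main} asserts no bound on the size of the model. The original construction does yield an embedding dimension depending only on $N$ and $p$, whereas our compactness argument lets it depend on $s$ and $\varepsilon$ as well. It would be interesting to determine the smallest embedding dimension that suffices for all scores.

\appendix

\section{Proofs}
\label{app:proofs}

Fix one of the two settings. An \emph{embedding coordinate} is a function $\omega\mapsto\psi_\theta(\omega)_k$, for some model $\theta$ and index $k$. A \emph{readout} is a function
\[
f(\omega)=
\begin{cases}
\rho_0(u_\theta(\omega))&\text{if $\omega$ is initial},\\
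\rho_1(u_\theta(\omega))&\text{otherwise},
\end{cases}
\]
for some model $\theta$ and continuous real functions $\rho_0,\rho_1$ on the input spaces of its two merge MLPs. Readouts are continuous on $\Omega$. Let $\cR$ be the set of all readouts of all models.

\begin{lemma}[Readouts]
\label{lem:readouts}
\textup{(i)} $\cR$ is a vector space that contains the constants and is closed under $\max$ and $\min$.
\textup{(ii)} Every readout is a uniform limit of embedding coordinates.
\end{lemma}

\begin{proof}
(i) This is clear for the readouts of a single model, so it suffices to show that any two readouts come from a common model. Run their two models side by side: concatenate the embeddings, and let each part of each MLP read only its own coordinates. Sums and absolute values act coordinatewise, so the vector $u_\theta$ of the joint model consists of those of the two models.

(ii) The values of $u_\theta$ on initial and on noninitial candidates form two compact sets. By the density theorem, choose MLPs within $\varepsilon$ of $\rho_0$ and $\rho_1$ on these sets. Append them to $\Minit$ and $\Mupd$ as one extra output coordinate, and let $\Mupd$ ignore the inputs arising from this coordinate. The old coordinates are unchanged, so the new one is within $\varepsilon$ of $f$ on all of $\Omega$.
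\end{proof}

Write $\omega\sim\omega'$ if $f(\omega)=f(\omega')$ for every $f\in\cR$.

\begin{lemma}[Separation]
\label{lem:separation}
If $\omega\sim\omega'$, then $\omega\cong\omega'$.
\end{lemma}

\begin{proof}
Taking $\rho_0=0$ and $\rho_1=1$ shows that both candidates are initial or neither is. Taking coordinate projections then gives $u_\theta(\omega)=u_\theta(\omega')$ for every model $\theta$. We induct on the number of leaves of $T(\omega)$, using primes for the data of $\omega'$.

\smallskip
\noindent\textbf{Initial candidates.}
Eqs.~\eqref{eq:init} and~\eqref{eq:encoder} with $\bar g=0$ give
$g(x_i)+g(x_j)=g(x'_{i'})+g(x'_{j'})$ for every MLP $g$. On the finitely many points involved, $g$ can be arbitrarily close to the indicator of any one point, so $\{x_i,x_j\}=\{x'_{i'},x'_{j'}\}$. In the global setting, taking $g=0$ also gives $\sum_k\bar g(x_k)=\sum_k\bar g(x'_k)$ for every MLP $\bar g$, so for the same reason $X'$ is a permutation of $X$.

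\smallskip
\noindent\textbf{Noninitial candidates.}
By Eq.~\eqref{eq:update}, every embedding coordinate $f$ satisfies
\[
f(\omega_1)+f(\omega_2)=f(\omega_1')+f(\omega_2'),\quad
|f(\omega_1)-f(\omega_2)|=|f(\omega_1')-f(\omega_2')|,\quad
f(\omega_3)=f(\omega_3').
\]
By Lem.~\ref{lem:readouts}(ii), so does every $f\in\cR$. Two real numbers are determined up to order by their sum and absolute difference. Hence $\cR$ is the union of the subspaces
\[
\begin{aligned}
V&=\{f\in\cR: f(\omega_1)=f(\omega_1'),\ f(\omega_2)=f(\omega_2')\},\\
W&=\{f\in\cR: f(\omega_1)=f(\omega_2'),\ f(\omega_2)=f(\omega_1')\}.
\end{aligned}
\]
One of them is all of $\cR$, since otherwise the sum of an element of $V\setminus W$ and an element of $W\setminus V$ would lie in neither. After exchanging the names $A'$ and $B'$ if necessary, we have $V=\cR$. Then $\omega_k\sim\omega_k'$ for $k=1,2,3$, and so $\omega_k\cong\omega_k'$ by induction.

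In the global setting, this already shows that $X'$ is a permutation of $X$. In both settings, writing $a,b,c$ for $\tau_A,\tau_B,\tau_C$, it gives
\[
\{a,c\}=\{a',c'\},\qquad \{b,c\}=\{b',c'\},\qquad \{a,b\}=\{a',b'\}.
\]
If $c\ne c'$, the first two equalities force $a=b=c'$ and $a'=b'=c$, contradicting the third. So $c=c'$, and $T(\omega)=\{\{a,b\},c\}=T(\omega')$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
For any $\omega,\eta\in\Omega$, some readout $f_{\omega,\eta}$ agrees with $s$ at both $\omega$ and $\eta$. If $s(\omega)=s(\eta)$, take a constant. Otherwise $\omega\not\cong\eta$, so Lem.~\ref{lem:separation} gives a readout with different values at $\omega$ and $\eta$, which we scale and shift.

Now we apply Stone's argument, using Lem.~\ref{lem:readouts}(i) and the compactness of $\Omega$. For fixed $\omega$, the open sets $\{f_{\omega,\eta}<s+\varepsilon/2\}$ cover $\Omega$ as $\eta$ varies. The minimum over a finite subcover is a readout $f_\omega$ with $f_\omega<s+\varepsilon/2$ everywhere and $f_\omega(\omega)=s(\omega)$. The open sets $\{f_\omega>s-\varepsilon/2\}$ therefore cover $\Omega$ as $\omega$ varies. The maximum over a finite subcover is a readout $f$ with $|f-s|<\varepsilon/2$ everywhere.

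By Lem.~\ref{lem:readouts}(ii), some embedding coordinate is uniformly within $\varepsilon/2$ of $f$. Let $w$ select that coordinate.
\end{proof}

\paragraph{Smaller Inputs.}
The same proof gives one model for all sizes $2\le n\le N$, by taking $\Omega$ to be the disjoint union over these sizes. Nothing changes in the local setting. In the global setting, Eq.~\eqref{eq:encoder} averages over the $n$ points, and the encoder is given $n$, which the original proof also uses. We supply it as an extra coordinate of each point. The first identity for initial candidates then gives $n=n'$, and the rest of the argument is unchanged.

\end{document}
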